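\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uz}{\underline{z}}

\title{Tight Approximation Thresholds for Submodular Problems\\
with Many Chance Constraints and Variable Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with random demands usually needs one chance constraint for each of its resources.
We study monotone submodular maximization under any number of such constraints with large budgets.
For deterministic weights, and for weights with identical expectations and uncertainties, the optimal approximation ratio is $1-1/e$.
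We show that variable uncertainties make the problem strictly harder, and we determine by how much.
Let $\rho$ be the largest factor that scales the convex hull of the acceptable loads of one resource into the set of acceptable loads.
We prove that the optimal polynomial-time ratio is $1-e^{-\rho}$, and $\rho$ for linear objectives.
A deterministic greedy algorithm attains the former ratio, and exceeding either is NP-hard.
For the surrogate based on the one-sided Chebyshev inequality, $\rho=3/4$, and the hardness needs only unit expected weights and two dispersion values.
For exact chance constraints with arbitrary independent weights and any violation probability $\alpha\le 0.01$, we determine $\rho$ exactly as a quotient of two Poisson rates.
It equals $\sqrt{\alpha/2}+O(\alpha)$.
Our algorithms relax neither the budgets nor $\alpha$.
\end{abstract}

\section{Introduction}

When the demand on a resource is random, planning for the worst case wastes capacity, and planning for the average causes frequent overloads.
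A \emph{chance constraint}~\cite{CC59} allows an overload with a prescribed small probability $\alpha$.
Networks and data centers have many resources, and one request typically uses several of them, so many chance constraints must hold together.
These constraints are not convex, because two acceptable mixes of demands can have an unacceptable average.
The classical remedy is to give each demand a deterministic \emph{effective bandwidth} and to impose linear constraints instead~\cite{Hui88,Kel91}.
This discards feasible solutions, and one may ask whether a better algorithm could recover them.

\emph{Submodular functions}~\cite{NWF78} describe objectives with diminishing returns, such as coverage and influence.
With deterministic weights, a monotone submodular function can be maximized within $1-1/e-\eps$ under a fixed number of knapsack constraints~\cite{KST13}.
Azar and Gamzu~\cite{AG12} obtained the same ratio for any number $m$ of constraints when the budgets exceed the weights by a factor $\Omega(\eps^{-2}\log m)$.
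The constant $1-1/e$ is optimal~\cite{Fei98}.
For a linear objective, one chance constraint and on-off weights, Kleinberg, Rabani and Tardos~\cite{KRT00} used effective bandwidths to come within a factor $O(\log(1/\alpha))$ of the optimum.
Approximation schemes are known when the budget or $\alpha$ is relaxed~\cite{BGK11,De18}.
Chen and Maehara~\cite{CM19} treated submodular objectives under a relaxed chance constraint.
Doerr et al.~\cite{DDNNS20} analyzed greedy algorithms for uniform weights with a common dispersion, and Neumann and Neumann~\cite{NN20} analyzed evolutionary algorithms in that setting.
Yan, Do, Shi, Qin and Neumann~\cite{Yan23} then considered \emph{variable uncertainties}, where the weights have equal expectations and different dispersions.
They replaced the chance constraint by a surrogate derived from the one-sided Chebyshev inequality.
They showed that several greedy rules fail, and they stated ratios of $(1/2-o(1))(1-1/e)$ and $1/2-o(1)$ for two algorithms that select elements by their marginal surrogate weight.
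Their work leaves open whether variable uncertainties only defeat particular algorithms or make the problem itself harder.
With a fixed number of surrogate constraints and large budgets, there is no additional hardness.
One can guess the approximate mean and variance of an optimal solution on each resource, which makes the constraints linear.
With many resources this guessing takes exponential time, and to our knowledge no tight ratio was known.

In this paper, we settle the question for any number of resources, under the large-budget assumption of Azar and Gamzu.
Let $K$ be the set of acceptable loads of one resource, and let $\rho$ be the largest number with $\rho\cdot\conv K\subseteq K$.
We prove that the approximation threshold is $\rho$ for linear objectives and $1-e^{-\rho}$ for monotone submodular objectives.
Thus linearization is optimal in the worst case for every such region $K$.
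The submodular threshold is attained by the generalized greedy algorithm (GGA) studied in~\cite{Yan23}, equipped with a different selection strategy.

We then determine $\rho$ in two models.
For the Chebyshev surrogate, we give a formula for every range of uncertainty levels.
It is below $1$ as soon as two levels are allowed.
It reaches $3/4$ for the full range, where the submodular threshold is $1-e^{-3/4}\approx 0.528$.
For exact chance constraints with arbitrary independent weights and $\alpha\le0.01$, we show that $\rho=\lambda_1/\lambda_2$, where a Poisson variable with mean $\lambda_k$ is at least $k$ with probability $\alpha$.
This rests on a sharp pair of inequalities for sums of independent random variables.
They show that the worst of all mixtures consists of rare bursts that fill the whole budget and a small deterministic load.

Several ingredients are known.
Linear approximations of an acceptance region come from the theory of effective bandwidths~\cite{Hui88,Kel91}.
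Once the constraints are linear, our greedy strategy and its analysis are a form of the multiplicative-update method of~\cite{AG12}.
The reductions start from a theorem of Chan~\cite{Cha16}, and their coverage function follows the partition systems of Feige~\cite{Fei98}.
Our contributions are the hardness of beating linearization and the exact values of the thresholds.

Sections~\ref{sec:prelim} and~\ref{sec:alg} describe the problem and the algorithms.
Section~\ref{sec:gga} analyzes the GGA, and Section~\ref{sec:hard} proves the general threshold theorem.
Section~\ref{sec:thr} treats the two models of chance constraints, and Section~\ref{sec:con} concludes.
The lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition}

Let $V$ be a finite set of elements, and let $f:2^V\to\R_{\ge0}$ be given by a value oracle.
Write $f(i\mid S)=f(S\cup\{i\})-f(S)$.
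We assume that $f$ is \emph{monotone} and \emph{submodular}, that is, $f(i\mid S)\ge f(i\mid T)\ge0$ for $S\subseteq T$ and $i\notin T$.
It is \emph{linear} if $f(S)=\sum_{i\in S}f(\{i\})$.
Our hardness results use linear functions and explicitly given weighted coverage functions.

There are $m$ resources with budgets $B_1,\dots,B_m>0$.
Element $i$ places a random weight $w_{ij}\ge0$ on resource $j$, and $w_{ij}=0$ if it does not use that resource.
For each $j$, the weights $w_{ij}$ of different elements are independent.
Let $W_j(S)=\sum_{i\in S}w_{ij}$ and $0<\alpha<1$.
In the \emph{exact model}, $S$ is feasible if
\[
\Pr[W_j(S)>B_j]\le\alpha\qquad\text{for every }j.
\]
The distributions are arbitrary.
We only assume that probabilities and truncated means of a single weight can be computed efficiently to a given precision.
Algorithms are described in real arithmetic, since polynomial precision changes their ratios by an arbitrarily small amount.

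\subsection{Surrogate of the Chance Constraints}

Following~\cite{DDNNS20,Yan23}, define the \emph{surrogate weight}
\[
\Gamma_j(S)=E[W_j(S)]+\kappa_\alpha\sqrt{Var[W_j(S)]},\qquad \kappa_\alpha=\sqrt{(1-\alpha)/\alpha}.
\]
In the \emph{surrogate model}, $\alpha$ is part of the input, and $S$ is feasible if $\Gamma_j(S)\le B_j$ for every $j$.
This condition implies the chance constraint by the one-sided Chebyshev inequality.
It is also necessary if the constraint must hold for all real random variables with the given means and covariances~\cite{CE06}.
For Gaussian weights and $\alpha<1/2$, the exact constraint has the same form with a different constant in place of $\kappa_\alpha$.

The \emph{load} of $S$ on resource $j$ is the vector
\[
(\mu,v)=\bigl(E[W_j(S)]/B_j,\ \kappa_\alpha^2\,Var[W_j(S)]/B_j^2\bigr).
\]
Loads are additive over elements, and the constraint reads $\mu+\sqrt v\le1$.
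Every nonzero load can be written uniquely as
\[
t\cdot p(s),\qquad p(s)=(1-s,\ s^2),\quad t>0,\quad 0\le s\le1.
\]
It satisfies the constraint if and only if $t\le1$.
We call $s$ the \emph{margin} of the load.
It is the share of the budget kept as a safety reserve when the resource is filled with loads of this kind.
An instance \emph{has margins in $[s_1,s_2]$} if every nonzero load of a single element does.
Identical expectations, dispersions and budgets give $s_1=s_2$, in which case the constraints are linear.

\subsection{Acceptance Regions and Thresholds}

An \emph{acceptance region} is a compact set $K\subseteq\R_{\ge0}^d$ with nonempty interior that is down-closed: $0\le y'\le y\in K$ implies $y'\in K$.
In the \emph{$K$-model}, each element has a load in $\R_{\ge0}^d$ on each resource.
A set is feasible if its total load on every resource lies in $K$.
The region $K$ is fixed and is not part of the input.
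Define
\[
\rho(K)=\max\{\lambda:\ \lambda\cdot\conv K\subseteq K\}\in(0,1].
\]

In each model, $OPT$ is a feasible set of maximum value.
A $c$-approximation algorithm returns a set that is feasible in the same model and has value at least $c\cdot f(OPT)$, in expectation if the algorithm is randomized.

Without a bound on the size of single elements, even the deterministic problem contains maximum independent set.
We measure this size by a parameter $\eta$.
It is $\max_{i,j}E[\min\{w_{ij}/B_j,1\}]$ in the exact model, $\max_{i,j}\Gamma_j(\{i\})/B_j$ in the surrogate model, and the largest coordinate of an element's load in the $K$-model.
A problem has \emph{threshold} $c$ if the following hold for every $\eps>0$.
\begin{enumerate}
\item For some $\gamma>0$, a polynomial-time $(c-\eps)$-approximation exists on instances with $\eta\ln(2m)\le\gamma$.
\item For every $\gamma>0$, a $(c+\eps)$-approximation is NP-hard on instances with $\eta\ln(2m)\le\gamma$.
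\end{enumerate}
For deterministic weights, the thresholds are $1$ for linear objectives and $1-1/e$ for monotone submodular objectives~\cite{RT87,AG12,Fei98}.

\section{Algorithms}\label{sec:alg}

A \emph{$\rho$-linearization} of an instance, where $0<\rho\le1$, is a list of nonnegative linear set functions $e_1,\dots,e_M$ with two properties.
\begin{itemize}
\item[(L1)] If $S$ is feasible, then $e_l(S)\le1$ for all $l$.
\item[(L2)] If $e_l(S)\le\rho$ for all $l$, then $S$ is feasible.
\end{itemize}
We call the numbers $e_l(i)$ \emph{effective weights}, and $\tau>0$ denotes an upper bound on them.

The GGA (Algorithm~\ref{alg:gga}) is governed by a non-decreasing function $h$, called its strategy.
A ratio with denominator zero is read as $+\infty$.
The acceptance test may be any test that accepts only feasible sets and accepts every set with $\max_l e_l(S)\le\rho$.
By (L2), this last condition is itself such a test.
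In the surrogate model, one may also check $\Gamma_j(S)\le B_j$ directly.

\begin{algorithm}[t]
\caption{Generalized Greedy Algorithm (GGA)}\label{alg:gga}
\textbf{Input}: Elements $V$, objective $f$, strategy $h$, acceptance test\\
\textbf{Output}: $S$
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$, $V'\gets V$
\WHILE{$V'\ne\emptyset$}
\STATE choose $i^*\in V'$ maximizing $f(i\mid S)/\bigl(h(S\cup\{i\})-h(S)\bigr)$
\IF{the test accepts $S\cup\{i^*\}$}
\STATE $S\gets S\cup\{i^*\}$
\ENDIF
\STATE $V'\gets V'\setminus\{i^*\}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Yan et al.~\cite{Yan23} consider one resource.
They take $h$ to be the sum of squared dispersions (Strategy~I) or the surrogate weight (Strategy~II).
Their GGA also compares its result with the best feasible single element.
Their Greedy+Max variant (GGMA, after~\cite{YZA20}) returns the best feasible set that consists of a greedy prefix and one more element.
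We use a smooth maximum of the effective weights:
\[
\textbf{Strategy III:}\qquad h(S)=\frac1L\ln\sum_{l=1}^M\exp\bigl(L\,e_l(S)\bigr),\qquad L=\sqrt{\ln(2M)/\tau}.
\]

For linear objectives we use randomized rounding (RR)~\cite{RT87}.
It computes a point $x\in[0,1]^V$ that maximizes $\sum_if(\{i\})x_i$ subject to $\sum_ie_l(i)x_i\le1$ for all $l$.
It then selects each element $i$ independently with probability $(\rho-2\eps)x_i$.
It returns the selected set $S$ if $\max_le_l(S)\le\rho$, and $\emptyset$ otherwise.

\begin{lemma}\label{lem:rr}
Given a $\rho$-linearization, let $0<\eps<\rho/3$ and $\tau\le\eps^2/(3\ln(M/\eps))$.
Then RR is a $(\rho-3\eps)$-approximation for linear objectives.
\end{lemma}

\section{Performance of the GGA}\label{sec:gga}

\subsection{Analysis of Using Strategy II}

Strategy~I has no constant ratio~\cite{Yan23}.
We first observe that the same is true of Strategy~II.
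Fix $\alpha<1/4$ and put $c=\kappa_\alpha/\sqrt3>1$.
The linear instance $I_1$ has one resource with an integer budget $B$.
It has $B$ \emph{safe} elements of weight $1$ and value $1$.
It also has $B$ \emph{risky} elements whose weights are uniform on $[0,2]$ and whose value is $c$.

\begin{theorem}\label{thm:II}
On $I_1$, the ratios of the GGA and the GGMA with Strategy~II tend to $\sqrt{3\alpha/(1-\alpha)}$ as $B\to\infty$.
\end{theorem}

\begin{proof}
While $S$ contains only safe elements, a safe element has ratio $1$ and a risky element has ratio $c/(1+c)<1$.
Hence the greedy sequence fills the budget with safe elements, and both algorithms return a value between $B$ and $B+c$.
For large $B$, any $\lfloor B-c\sqrt B\rfloor$ risky elements have surrogate weight at most $B$.
Thus $f(OPT)=(1-o(1))cB$, and the ratios tend to $1/c$.
\end{proof}

The same limit holds against the deterministic optimum $cB$, which is the benchmark of~\cite{Yan23}.
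So the $o(1)$ terms in the guarantees stated there need not vanish as the budget grows.
For $\alpha=10^{-4}$, the limit is below $0.02$.

\subsection{Analysis of Using Strategy III}

\begin{theorem}\label{thm:III}
Given a $\rho$-linearization, let $\xi=\sqrt{\tau\ln(2M)}$.
The GGA with Strategy~III is a $(1-e^{-\rho}-3\xi)$-approximation and uses $O(|V|^2)$ evaluations of $f$.
\end{theorem}

\begin{proof}
We may assume $3\xi\le\rho$, since otherwise the stated ratio is negative.
Then $\tau\le\xi^2/\ln2\le\xi$.
If no element is rejected, the output is $V$, which is optimal.
Otherwise, let $S^*$ be the current set at the first rejection.
We may assume $f(S^*)<f(OPT)$.

Consider an earlier iteration with current set $S$.
All elements outside $S$ are still in $V'$.
Let $c(i)=h(S\cup\{i\})-h(S)$, and let $(\nu_l)$ be the probability vector proportional to $\exp(Le_l(S))$.
We have $Le_l(i)\le L\tau=\xi$.
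Using $\ln y\le y-1$, and $e^y-1\le(1+\xi)y$ for $0\le y\le\xi$, we get
\[
c(i)=\frac1L\ln\sum_l\nu_l\exp(Le_l(i))\le(1+\xi)\sum_l\nu_le_l(i)\qquad(i\notin S).
\]
By (L1), $\sum_{i\in OPT\setminus S}c(i)\le1+\xi$.
If $c(i^*)>0$, then submodularity and the choice of $i^*$ give
\[
f(OPT)-f(S)\le\sum_{i\in OPT\setminus S}f(i\mid S)\le(1+\xi)\,\frac{f(i^*\mid S)}{c(i^*)}.
\]
Consequently,
\[
f(OPT)-f(S\cup\{i^*\})\le e^{-c(i^*)/(1+\xi)}\bigl(f(OPT)-f(S)\bigr).
\]
By monotonicity, this also holds if $c(i^*)=0$.

The numbers $c(i^*)$ of these iterations add up to $h(S^*)-h(\emptyset)$.
The rejection implies $h(S^*)\ge\max_le_l(S^*)>\rho-\tau$, while $h(\emptyset)=(\ln M)/L\le\xi$.
Since $(\rho-2\xi)/(1+\xi)\ge\rho-3\xi$, we obtain
\[
f(S^*)\ge\bigl(1-e^{-(\rho-3\xi)}\bigr)f(OPT)\ge(1-e^{-\rho}-3\xi)f(OPT).
\]
The output is feasible and contains $S^*$.
\end{proof}

\section{Performance of Arbitrary Algorithms}\label{sec:hard}

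We now show that no efficient algorithm improves on the best linearization.
In the hard instances, a good solution fills each resource with one kind of load.
It is NP-hard to distinguish this from the case in which every large set mixes the different kinds evenly on most resources.

Let $q$ be a prime, let $\ell\ge3$, and let $H$ be a proper subgroup of $\F_q^\ell$.
An \emph{$H$-clause} consists of $\ell$ distinct variables and a coset of $H$.
An assignment of values in $\F_q$ satisfies the clause if the tuple of values of these variables lies in the coset.

\begin{theorem}[Chan~{\cite[Theorem 1.1]{Cha16}}]\label{thm:chan}
Suppose that every pair of distinct coordinates of a uniformly random element of $H$ is uniform on $\F_q^2$.
For every $\eps>0$, given a list of $H$-clauses, it is NP-hard to distinguish whether some assignment satisfies at least a fraction $1-\eps$ of them, or every assignment satisfies at most a fraction $|H|q^{-\ell}+\eps$.
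\end{theorem}

Chan's instances are weighted.
Repeating clauses removes the weights with an arbitrarily small error.

Consider a list of $k$ clauses.
Let $U$ be the set of variables that occur, and let $\Delta_u$ be the number of clauses containing $u$.
We write $E_u$ for the average in which $u$ has probability $\Delta_u/(\ell k)$.
A \emph{view} $a$ is a clause of the list together with a satisfying assignment of its variables.
The value $a(u)$ is defined only for these variables.
Let $A$ be the set of views.
For $x\in[0,1]^A$, $u\in U$ and $c\in\F_q$, put
\[
\|x\|=\frac1k\sum_{a\in A}x_a,\qquad
z_{u,c}(x)=\frac1{\Delta_u}\sum_{a:\,a(u)=c}x_a,\qquad
\uz_u(x)=q\min_{c\in\F_q}z_{u,c}(x).
\]
We identify subsets of $A$ with their indicator vectors.
For an assignment $\sigma$, let $T_\sigma$ be the set of views that agree with $\sigma$ on all their variables.
It contains one view for each satisfied clause, so
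\begin{equation}\label{eq:pure}
z_{u,\sigma(u)}(T_\sigma)\le1,\qquad z_{u,c}(T_\sigma)=0\quad\text{for }c\ne\sigma(u).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $0<\eps<1/2$, let $q\ge1/\eps$ be a prime, and put $\Psi(y)=1-e^{-y}+\eps(2+y)$.
There are $\ell$ and $H$ with the following property.
From a list of $H$-clauses one can construct in polynomial time a weighted coverage function $g$ on $A$ such that it is NP-hard to distinguish two cases.
\begin{itemize}
\item \textbf{Yes.} Some assignment $\sigma$ has $\|T_\sigma\|\ge1-\eps$ and $g(T_\sigma)\ge1-\eps$.
\item \textbf{No.} All $x\in[0,1]^A$ satisfy $(1-\eps)\|x\|\le E_u[\uz_u(x)]+\eps$, and all $T\subseteq A$ satisfy $g(T)\le\Psi(\|T\|)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:general}
For every acceptance region $K$, the $K$-model has threshold $\rho(K)$ for linear objectives and threshold $1-e^{-\rho(K)}$ for monotone submodular objectives.
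\end{theorem}

\begin{proof}
\emph{Algorithms.}
The set $\conv K$ is compact, convex and down-closed, and it has nonempty interior.
Hence for every $\eps>0$ there are finitely many nonnegative rational vectors $c_l$ with
\[
\conv K\subseteq\{y\ge0:\ c_l\cdot y\le1\text{ for all }l\}\subseteq(1+\eps)\conv K.
\]
Applying each $c_l$ to the load of each resource gives a $\rho(K)/(1+\eps)$-linearization.
It has $M=O(m)$ and $\tau=O(\eta)$, with constants depending only on $K$ and $\eps$.
Lemma~\ref{lem:rr} and Theorem~\ref{thm:III} give the required algorithms.

\emph{Hardness.}
Fix $\lambda>\rho(K)$ and a small $\eps>0$.
Some convex combination $y$ of points of $K$ has $\lambda y\notin K$.
Since $K$ is closed, this remains true under small changes of $y$.
Round the coordinates of the points down to rationals, and approximate the coefficients by multiples of $1/q$ for a large prime $q\ge1/\eps$.
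We obtain rational points $y_c\in K$ for $c\in\F_q$, not necessarily distinct, whose average $\bar y$ satisfies $\lambda\bar y\notin K$.

Take an instance of Lemma~\ref{lem:gap}.
The elements are the pairs $(a,n)\in A\times\{1,\dots,N\}$, and the resources are the variables.
Element $(a,n)$ has load $y_{a(u)}/(N\Delta_u)$ on $u$ if $a(u)$ is defined, and load zero otherwise.
A polynomially large $N$ makes $\eta\ln(2m)$ smaller than any given constant.
For a set $S$, let $S_n=\{a:(a,n)\in S\}$, and let $x$ be the average of the indicator vectors of $S_1,\dots,S_N$.
The load of $S$ on $u$ is $\sum_cz_{u,c}(x)y_c$.
The linear objective is $\|x\|$, and the coverage objective is $\frac1N\sum_ng(S_n)$.

In the Yes case, the set of all copies of the views in $T_\sigma$ is feasible by~\eqref{eq:pure}.
Both objectives are at least $1-\eps$ on it.

In the No case, let $S$ be feasible.
Its load on $u$ is at least $\uz_u(x)\bar y$ in every coordinate.
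As $K$ is down-closed, $\uz_u(x)<\lambda$ for all $u$.
Therefore $\|x\|\le(\lambda+\eps)/(1-\eps)$.
By concavity of $\Psi$, the coverage objective is at most $\Psi(\|x\|)$.
Letting $\lambda\downarrow\rho(K)$ and $\eps\downarrow0$ proves both hardness bounds.
\end{proof}

\section{Thresholds for Chance Constraints}\label{sec:thr}

\subsection{Analysis of the Surrogate Model}

For $0\le s_1<s_2\le1$, define
\[
\rho(s_1,s_2)=1-\frac{(s_2-s_1)^2}{4(s_1+s_2-s_1s_2)}.
\]
For example, $\rho(0,s)=1-s/4$.
The reduction of Theorem~\ref{thm:general} gives an element different kinds of load on different resources.
The next lemma lets us avoid this, so that the hardness holds for the weights considered in~\cite{Yan23}.

\begin{lemma}\label{lem:two}
Let $0<s_1<s_2<1$ be rational.
There are positive rationals $\omega_1,\omega_2$ with $\omega_1+\omega_2=1$ such that the following holds for all integers $q\ge1$ and all $y_1,y_2\ge0$.
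If the load $\theta y_1p(s_1)+(1-\theta)y_2p(s_2)$ satisfies $\mu+\sqrt v\le1$ for every $\theta\in\{0,\frac1q,\dots,1\}$, then
\[
\omega_1y_1+\omega_2y_2\le(1+2/\sqrt q)^2\rho(s_1,s_2).
\]
\end{lemma}

\begin{theorem}\label{thm:surrogate}
Let $0\le s_1<s_2\le1$ and $\rho=\rho(s_1,s_2)$.
The surrogate model with margins in $[s_1,s_2]$ has threshold $\rho$ for linear objectives and threshold $1-e^{-\rho}$ for monotone submodular objectives.
With unrestricted margins, the thresholds are $3/4$ and $1-e^{-3/4}$.

The hardness holds even if all budgets are equal, each element $i$ places the same weight on all resources that it uses, this weight is uniform on $[1-\delta_i,1+\delta_i]$, and $\delta_i$ takes only two values in $[0,1]$.
\end{theorem}

\begin{proof}
\emph{Algorithms.}
Give a load $(\mu,v)$ the effective weight
\[
e(\mu,v)=\frac{(s_1+s_2)\mu+v}{s_1+s_2-s_1s_2}.
\]
With unrestricted margins, this is simply $\mu+v$.
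For $s\in[s_1,s_2]$,
\[
e(p(s))=1-\frac{(s-s_1)(s_2-s)}{s_1+s_2-s_1s_2}\in[\rho,1].
\]
The loads with margin in $[s_1,s_2]$, together with zero, form a convex cone.
So every nonzero total load is $tp(s)$ with $s\in[s_1,s_2]$, and its effective weight lies in $[\rho t,t]$.
Since feasibility means $t\le1$, we have a $\rho$-linearization with $M=m$.
If $\eta\le1$, an element with load $tp(s)$ has $t\le1$, and its effective weight is at most $t\le t(1-s)+s\sqrt t\le\eta$.
Lemma~\ref{lem:rr} and Theorem~\ref{thm:III} apply with $\tau=\eta$.

\emph{Hardness.}
By continuity of $\rho(s_1,s_2)$, we may shrink the interval and assume that $0<s_1<s_2<1$ are rational.
Take an instance of Lemma~\ref{lem:gap} and an integer $B\ge k/(\eps(1-s_2))$, which is the common budget.
For $t\in\{1,2\}$, let $\chi_t=s_t^2/(1-s_t)$.
Choose $\alpha$ so that $\kappa_\alpha^2=3B\chi_2$.

The elements are the triples $(a,t,n)\in A\times\{1,2\}\times\mathbb Z_B$, and $t$ is called the type.
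An element of type $t$ has a uniform weight with mean $1$ and dispersion $\sqrt{\chi_t/\chi_2}$.
Its variance is $\chi_t/(3\chi_2)$, so its load on each resource that it uses is
\[
\Bigl(\frac1B,\frac{\chi_t}B\Bigr)=\frac{p(s_t)}{(1-s_t)B}.
\]
Let $N_{u,t}=\lfloor(1-s_t)B/\Delta_u\rfloor$.
Since $\Delta_u\le k$,
\begin{equation}\label{eq:window}
(1-\eps)(1-s_t)B\le N_{u,t}\Delta_u\le(1-s_t)B.
\end{equation}
There is one resource for each variable $u$, each set $J_1\subseteq\F_q$ with complement $J_2$, and each pair of shifts $d_1,d_2\in\mathbb Z_B$.
Element $(a,t,n)$ uses this resource if and only if
\[
a(u)\in J_t\qquad\text{and}\qquad n\in\{d_t+1,\dots,d_t+N_{u,t}\}\pmod B.
\]
We have $m\le\ell k2^qB^2$ and $\eta=O(B^{-1/2})$.
A polynomially large $B$ makes $\eta\ln(2m)$ smaller than any given constant.

For a set $S$, let $S_{t,n}=\{a:(a,t,n)\in S\}$, and let $x^t$ be the average over $n$ of the indicator vectors of $S_{t,n}$.
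With $\omega_t$ from Lemma~\ref{lem:two}, the linear objective and the coverage objective are
\[
F(S)=\sum_t\omega_t\|x^t\|\qquad\text{and}\qquad\sum_t\frac{\omega_t}B\sum_ng(S_{t,n}).
\]

In the Yes case, select all elements with $a\in T_\sigma$.
On a resource of the variable $u$, only the type $t$ with $\sigma(u)\in J_t$ occurs.
By~\eqref{eq:pure} and~\eqref{eq:window}, at most $(1-s_t)B$ selected elements use the resource, so its load is at most $p(s_t)$.
The set is feasible, and both objectives are at least $1-\eps$.

In the No case, let $S$ be feasible and fix $u$ and $J_1$.
The number of selected elements of type $t$ on a corresponding resource depends only on the shift $d_t$.
Its average over $d_t$ is
\[
N_{u,t}\Delta_u\sum_{c\in J_t}z_{u,c}(x^t)\ \ge\ (1-s_t)B\cdot\frac{|J_t|}q\cdot y_t,
\qquad\text{where }y_t=(1-\eps)\uz_u(x^t).
\]
Choose both shifts so that these numbers are at least their averages.
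The load of the resulting resource is at least $\theta y_1p(s_1)+(1-\theta)y_2p(s_2)$ with $\theta=|J_1|/q$.
Since $J_1$ is arbitrary, Lemma~\ref{lem:two} bounds $\omega_1y_1+\omega_2y_2$.
Averaging over $u$ and using Lemma~\ref{lem:gap}, we obtain
\[
(1-\eps)F(S)\le\frac{(1+2/\sqrt q)^2\rho}{1-\eps}+\eps.
\]
By concavity, the coverage objective is at most $\Psi(F(S))$.
Since $q\ge1/\eps$, letting $\eps\downarrow0$ completes the proof.
\end{proof}

Only the products of $\kappa_\alpha^2$ and the variances enter this proof.
After rescaling the variances, the same thresholds therefore hold for exact chance constraints with independent Gaussian weights of nonnegative mean, for every fixed $\alpha<1/2$.

\subsection{Analysis of the Exact Model}

Define $0<\lambda_1<\lambda_2$ and $\rho_\alpha$ by
\[
e^{-\lambda_1}=(1+\lambda_2)e^{-\lambda_2}=1-\alpha,\qquad\rho_\alpha=\lambda_1/\lambda_2.
\]
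Equivalently, $\Pr[\Poi(\lambda_k)\ge k]=\alpha$ for $k=1,2$.
As $\alpha\to0$, we have $\lambda_1=\alpha+O(\alpha^2)$ and $\lambda_2=\sqrt{2\alpha}+O(\alpha)$, so $\rho_\alpha=\sqrt{\alpha/2}+O(\alpha)$.

We construct a linearization that works for all distributions at once.
Assume $\alpha\le0.01$, and abbreviate $b=\lambda_2$.
We have $\lambda_1=b-\ln(1+b)\le b^2/2$, and $0.15-\ln1.15>-\ln0.99$.
Hence
\begin{equation}\label{eq:consts}
b\le0.15,\qquad\rho_\alpha\le b/2\le0.075.
\end{equation}

Consider one resource, scaled to budget $1$, with independent weights $w_i\ge0$ and total weight $W(S)$.
Suppose that $E[\min\{w_i,1\}]\le\eta\le b/100$ for all $i$.
Let $p_i=\Pr[w_i>\frac12]$, and define
\begin{align*}
\beta_i&=\frac{p_i}{1-p_i}, &
D_i&=\frac{E\bigl[(1-w_i)\,\mathbf 1\{\frac12<w_i\le1\}\bigr]}{1-p_i},\\
\mu_i&=E\bigl[w_i\mid w_i\le\tfrac12\bigr], &
r_i&=\Pr\bigl[w_i>\tfrac13\mid w_i\le\tfrac12\bigr].
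\end{align*}
Here $\beta_i$ measures how often the weight is large, and $D_i$ measures the room that a large weight leaves.
For a set $S$, let $\beta,D,\mu,r$ be the sums of these quantities over $i\in S$.
We use four effective weights:
\begin{equation}\label{eq:four}
e_1(S)=\frac\beta b,\qquad e_2(S)=2r,\qquad e_3(S)=\frac\mu{1.1},\qquad
e_4(S)=\frac{\beta-\frac43D}b+\frac23\mu.
\end{equation}
They are linear in $S$, and they are nonnegative because $D_i\le\beta_i/2$.
The fourth expresses that large weights can be as frequent as $e_1$ permits only if they leave room for the remaining load.

\begin{lemma}\label{lem:nec}
If $\Pr[W(S)>1]\le\alpha$, then $e_l(S)\le1+4\eta/b$ for $l=1,\dots,4$.
Moreover, $e_l(i)\le3\eta/b$ for all $i$ and $l$.
\end{lemma}

\begin{lemma}\label{lem:suf}
If $e_l(S)\le\rho_\alpha$ for $l=1,\dots,4$, then $\Pr[W(S)>1]\le\alpha$.
\end{lemma}

\begin{theorem}\label{thm:exact}
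For every fixed $\alpha\in(0,0.01]$, the exact model with arbitrary independent weights has threshold $\rho_\alpha$ for linear objectives and threshold $1-e^{-\rho_\alpha}$ for monotone submodular objectives.
The hardness bounds hold for every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
\emph{Algorithms.}
Assume $\eta\le b/100$.
For each resource, take the functions~\eqref{eq:four} and divide them by $1+4\eta/b$.
By Lemmas~\ref{lem:nec} and~\ref{lem:suf}, this is a $\rho_\alpha/(1+4\eta/b)$-linearization with $M=4m$ and $\tau=3\eta/b$.
Lemma~\ref{lem:rr} and Theorem~\ref{thm:III} give the required algorithms.

\emph{Hardness.}
Let all budgets be $1$, and represent a load $(t,y)\in\R_{\ge0}^2$ by the weight $t+\Poi(y)$.
Adding independent weights of this form adds their loads.
For such weights, the exact model is the $K$-model with
\[
K=\{(t,y):\Pr[t+\Poi(y)>1]\le\alpha\}
=\bigl([0,1]\times[0,\lambda_1]\bigr)\cup\bigl(\{0\}\times[0,\lambda_2]\bigr).
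\]
This is an acceptance region.
Its convex hull contains $(\theta,(1-\theta)\lambda_2)$ for every $\theta\in(0,1)$.
Multiplying this point by $\lambda>0$ gives a point of $K$ only if $\lambda(1-\theta)\lambda_2\le\lambda_1$.
Hence $\rho(K)\le\rho_\alpha$.
A weight with load $(t,y)$ has mean $t+y$, so small loads give a small $\eta$ in the exact model.
The claim follows from Theorem~\ref{thm:general}.
\end{proof}

\section{Conclusion}\label{sec:con}

We studied submodular maximization under many chance constraints with large budgets.
The best polynomial-time ratio is determined by how far the acceptance region of one resource is from being convex, and the GGA attains it with a suitable strategy.
Under the Chebyshev surrogate, variable uncertainties lower the threshold from $1-1/e$ to $1-e^{-3/4}$.
Under exact constraints with arbitrary distributions and $\alpha\le0.01$, they lower it to $1-e^{-\lambda_1/\lambda_2}$.

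Some cases remain open.
We do not know whether $\rho_\alpha$ can be attained for all $\alpha>0.01$.
The hard instances of Theorem~\ref{thm:exact} give an element different distributions on different resources, and a better ratio may be possible without this freedom.
Finally, Theorem~\ref{thm:surrogate} treats uniform weights through the surrogate, and we have not computed their threshold under the exact constraint.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:rr}}

\begin{proof}
By (L1), the value of the linear program is at least $f(OPT)$.
By (L2), the output is feasible.
Condition on element $i$ being selected.
Since $\tau\le\eps$, the event $e_l(S)>\rho$ requires the contribution of the other elements to exceed its mean by at least $\eps$.
That contribution is a sum of independent terms in $[0,\tau]$, and its variance is at most $\tau$.
Bernstein's inequality bounds the probability by $\exp(-\eps^2/(3\tau))\le\eps/M$.
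By a union bound, $i$ belongs to the output with probability at least $(1-\eps)(\rho-2\eps)x_i\ge(\rho-3\eps)x_i$.
The claim follows by linearity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Choose one nonzero vector from each one-dimensional subspace of $\F_q^d$.
Call these vectors $v_1,\dots,v_\ell$, where $\ell=(q^d-1)/(q-1)$, and let
\[
H=\{(y\cdot v_1,\dots,y\cdot v_\ell):\ y\in\F_q^d\}.
\]
Any two of the vectors are linearly independent, so the coordinates of $H$ are pairwise uniform.
Also, $|H|=q^d\le q\ell$.
Put $\gamma=\eps/q^2$, and fix $d\ge2$ so large that $2q\ell e^{-2\gamma^2\ell}\le\gamma$.
Apply Theorem~\ref{thm:chan} with error $\min\{\eps,|H|q^{-\ell}\}$.
In its second case, every assignment satisfies at most $2q\ell q^{-\ell}k$ clauses.

\emph{The coverage function.}
A point of the universe consists of a variable $u$ and a tuple $(C_c)_{c\in\F_q}$ of clauses containing $u$, with repetitions allowed.
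Its weight is $\Delta_u^{-q}\cdot\Delta_u/(\ell k)$.
A view $a$ covers the point if, for some $c$, it is a view of $C_c$ with $a(u)=c$.
The universe has polynomial size because $q$ is fixed.
For $T\subseteq A$, let $\pi_{u,c}$ be the fraction of the clauses containing $u$ that have a view $a\in T$ with $a(u)=c$.
Then
\begin{equation}\label{eq:cover}
g(T)=E_u\Bigl[1-\prod_c(1-\pi_{u,c})\Bigr],\qquad\pi_{u,c}\le\min\{1,z_{u,c}(T)\}.
\end{equation}

\emph{Yes case.}
If $\sigma$ satisfies at least a fraction $1-\eps$ of the clauses, then $g(T_\sigma)\ge E_u[\pi_{u,\sigma(u)}]=\|T_\sigma\|\ge1-\eps$.

\emph{No case.}
Put $p=1/q+\gamma$, and fix any assignment $\sigma$.
Call a view \emph{close} if it agrees with $\sigma$ on at least $p\ell$ variables.
Draw an assignment $\sigma'$ independently at each variable $u$, giving $\sigma(u)$ probability $p$ and each other value probability $(1-p)/(q-1)<p$.
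A close view lies in $T_{\sigma'}$ with probability at least
\[
p^{p\ell}\Bigl(\frac{1-p}{q-1}\Bigr)^{(1-p)\ell}
=q^{-\ell}e^{\ell\,\mathrm{KL}(p\|1/q)}\ge q^{-\ell}e^{2\gamma^2\ell}.
\]
Here $\mathrm{KL}$ is the binary relative entropy, and the last step is Pinsker's inequality.
On the other hand, $|T_{\sigma'}|\le2q\ell q^{-\ell}k$ always holds.
So there are at most $2q\ell e^{-2\gamma^2\ell}k\le\gamma k$ close views.

Given $x\in[0,1]^A$, write $z_u=\sum_cz_{u,c}(x)$, so that $E_u[z_u]=\|x\|$.
Choose $\sigma(u)$ to maximize $z_{u,c}(x)$ over $c$.
Then
\[
E_u\bigl[\max_cz_{u,c}\bigr]
=\frac1k\sum_ax_a\,\frac{|\{u:a(u)=\sigma(u)\}|}\ell\le p\|x\|+\gamma.
\]
From $\min_cz_{u,c}\ge z_u-(q-1)\max_cz_{u,c}$, we get $z_u-\uz_u\le q^2(\max_cz_{u,c}-z_u/q)$.
Hence
\begin{equation}\label{eq:balance}
E_u[z_u-\uz_u]\le q^2\gamma(\|x\|+1)=\eps(\|x\|+1).
\end{equation}
This is the first assertion of the No case.

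For the second, let $x$ be the indicator vector of $T$.
The function $1-\prod_c(1-\min\{1,z_c\})$ is non-decreasing and $1$-Lipschitz in each coordinate.
Compare its values at $(z_{u,c})_c$ and at the constant vector with entries $\uz_u/q$.
By~\eqref{eq:cover},
\[
g(T)\le E_u\bigl[1-(1-\uz_u/q)_+^q+z_u-\uz_u\bigr],
\]
where $y_+=\max\{y,0\}$.
We have $(1-y/q)_+^q\ge e^{-y}-1/q$ for all $y\ge0$.
For $y\le q$, this follows from $(1-y/q)^q\ge e^{-y}(1-y^2/q)$ and $y^2e^{-y}\le1$.
For $y>q$, it follows from $e^{-q}\le1/q$.
Now $\uz_u\le z_u$, Jensen's inequality and~\eqref{eq:balance} give
\[
g(T)\le1-e^{-\|T\|}+1/q+\eps(\|T\|+1)\le\Psi(\|T\|).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
Write $\rho=\rho(s_1,s_2)$ and $\bar s=(s_1+s_2)/2$.
For $s>0$ and $t\in\{1,2\}$, let
\[
\zeta_t(s)=\frac{2s-s^2}{s_t^2+2s(1-s_t)}=1-\frac{(s-s_t)^2}{s_t^2+2s(1-s_t)}.
\]
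The square of an affine function divided by a positive affine function is convex, so $\zeta_t$ is concave.
Substitution gives $\zeta_t(s_t)=1>\rho=\zeta_t(\bar s)$.
Therefore $\zeta_1'(\bar s)<0<\zeta_2'(\bar s)$.
Choose positive rationals with $\omega_1+\omega_2=1$ and $\omega_1\zeta_1'(\bar s)+\omega_2\zeta_2'(\bar s)=0$.
By concavity,
\begin{equation}\label{eq:zeta}
\omega_1\zeta_1(s)+\omega_2\zeta_2(s)\le\rho\qquad\text{for all }s>0.
\end{equation}

Let $(\mu(\theta),v(\theta))$ be the load in the statement, and let $G(\theta)=\mu(\theta)+\sqrt{v(\theta)}$.
We may assume $(y_1,y_2)\ne(0,0)$.
Suppose first that $G\le1$ on all of $[0,1]$, and let $\theta^*$ maximize $G$.
Then $s=\sqrt{v(\theta^*)}$ is positive.
Indeed, $v$ can vanish only at an endpoint, and there $G$ increases with infinite slope towards the interior.
The affine function $\mu(\theta)+v(\theta)/(2s)+s/2$ has the same value and derivative as $G$ at $\theta^*$.
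It is therefore also maximized over $[0,1]$ at $\theta^*$, and so it is at most $1$ at both endpoints.
This says that $y_t\le\zeta_t(s)$ for $t=1,2$.
By~\eqref{eq:zeta}, $\omega_1y_1+\omega_2y_2\le\rho$.

Now suppose only that $G\le1$ on the grid.
The endpoints give $y_1,y_2\le1$, so $\mu$ and $v$ are $1$-Lipschitz in $\theta$.
Hence $G\le1+1/q+1/\sqrt q\le1+2/\sqrt q$ on $[0,1]$.
Dividing $y_1$ and $y_2$ by $(1+2/\sqrt q)^2$ reduces this to the previous case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nec}}

This proof and the next use the same decomposition.
For $i\in S$, let $w_i'$ have the distribution of $w_i$ conditioned on $w_i\le\frac12$.
Take these variables to be independent of each other and of the original weights.
Put $Z=\sum_{i\in S}w_i'$ and $Z_i=Z-w_i'$, so that $E[Z]=\mu$.
If $W(S)\le1$, then at most one weight exceeds $\frac12$.
Distinguishing which one, if any, gives
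\begin{equation}\label{eq:identity}
\Pr[W(S)\le1]=P_0\,\bigl(\Pr[Z\le1]+\beta-\pi\bigr),
\end{equation}
where
\[
P_0=\prod_{i\in S}(1-p_i)=\prod_{i\in S}\frac1{1+\beta_i},\qquad
\pi=\sum_{i\in S}\frac{\Pr[w_i>\frac12,\ w_i+Z_i>1]}{1-p_i}\ge0.
\]

\begin{proof}
Recall that $\eta\le b/100\le0.0015$.
The variable $w_i'$ is stochastically dominated by $\min\{w_i,1\}$, so $\mu_i\le\eta$.
Markov's inequality gives $r_i\le3\eta$ and $p_i\le2\eta$, whence $\beta_i\le2.1\eta$.
Together with $b\le0.15$, these bounds imply $e_l(i)\le3\eta/b$.

Let $S$ satisfy the chance constraint.
By stochastic domination, $\Pr[Z>1]\le0.01$.

\emph{Bound on $e_3$.}
We have $Var[Z]\le\mu/2$.
If $\mu>1.1$, the one-sided Chebyshev inequality gives
\[
\Pr[Z>1]\ge\frac{(\mu-1)^2}{(\mu-1)^2+\mu/2}\ge\frac{0.01}{0.56}>0.01.
\]
Hence $\mu\le1.1$.

\emph{Bound on $e_2$.}
Three variables $w_i'$ above $\frac13$ force $Z>1$.
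If $r>\frac12$, choose a subset of $S$ on which $\sum r_i\in(\frac12,\frac12+3\eta]$.
Consider the number of variables $w_i'$ in this subset that exceed $\frac13$.
By Le Cam's inequality~\cite{LeC60}, it is within total variation distance $\sum r_i^2<0.003$ of a Poisson variable with the same mean.
Since $\Pr[\Poi(\frac12)\ge3]>0.014$, we would get $\Pr[Z>1]>0.011$.
Hence $r\le\frac12$.

\emph{Bound on $e_1$.}
From $\ln(1+y)\ge y-y^2/2$, we get $1/P_0\ge e^{(1-2\eta)\beta}$.
Using~\eqref{eq:identity} and $1-\alpha=(1+b)e^{-b}$,
\[
1+\beta-\pi\ge(1+b)e^{(1-2\eta)\beta-b}\ge(1+b)\bigl(1-b+(1-2\eta)\beta\bigr).
\]
Expanding gives $\pi\le b^2-(b-3\eta)\beta$.
Put $b^+=b^2/(b-3\eta)$ and $u=b^+-\beta$.
Since $\pi\ge0$,
\begin{equation}\label{eq:slack}
u\ge0\qquad\text{and}\qquad\pi\le bu.
\end{equation}
In particular, $e_1(S)\le b^+/b$.

\emph{Bound on $e_4$.}
For all $z,d\ge0$, we have $\mathbf 1\{z>d\}\ge z-d-z^2/4$.
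Also, $E[Z_i^2]\le E[Z_i](E[Z_i]+\frac12)\le2E[Z_i]$ and $E[Z_i]\ge\mu-\eta$.
Thus
\[
\Pr[Z_i>d]\ge(\mu-\eta)/2-d.
\]
Apply this with $d=(1-w_i)_+$, conditionally on $w_i>\frac12$, and note that $Z_i>d$ implies $w_i+Z_i>1$.
Summing over $i$ gives $\pi\ge\beta(\mu-\eta)/2-D$.
With~\eqref{eq:slack}, $\mu\le1.1$ and $b\le0.15$, it follows that
\[
b\mu\le b^+\mu=\beta\mu+u\mu\le2\pi+2D+\eta\beta+1.1u\le2D+1.4u+\eta b^+.
\]
Multiplying by $\frac23$, we get $\frac23b\mu\le\frac43D+u+\eta b^+$.
Since $\beta+u=b^+$, this means $e_4(S)\le(1+\eta)b^+/b$.
Finally, $\eta/b\le0.01$ and $b\le0.15$ give
\[
(1+\eta)\,\frac{b^+}b=\frac{1+\eta}{1-3\eta/b}\le1+\frac{4\eta}b.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:suf}}

\begin{proof}
Write $\rho=\rho_\alpha$.
The assumptions give $\beta\le\rho b$, $r\le\rho/2$ and $\mu\le1.1\rho$.
We first show that
\begin{equation}\label{eq:tail}
\Pr[Z>1]\le\rho\mu.
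\end{equation}
Let $y_i=w_i'\,\mathbf 1\{w_i'\le\frac13\}$, $Y=\sum_{i\in S}y_i$ and $\mu_0=E[Y]$.
Then $\mu\ge\mu_0+r/3$.
We bound the tail of $Y$ by symmetric polynomials, as in~\cite{SSS95}.
Consider the sum of $y_{i_1}\cdots y_{i_k}$ over ordered $k$-tuples of distinct indices.
Its expectation is at most $\mu_0^k$.
When $Y\ge(k-1)/3$, it is at least $Y(Y-\frac13)\cdots(Y-\frac{k-1}3)$.
Markov's inequality for $k=2$ and $k=3$ gives
\[
\Pr[Y>\tfrac12]\le12\mu_0^2,\qquad\Pr[Y>1]\le\tfrac92\mu_0^3.
\]
If $Z>1$, then one of the following events occurs:
\begin{itemize}
\item at least two of the variables $w_i'$ exceed $\frac13$;
\item some $w_i'$ exceeds $\frac13$, and $Y-y_i>\frac12$;
\item $Y>1$.
\end{itemize}
Since $w_i'$ and $Y-y_i$ are independent,
\[
\Pr[Z>1]\le\frac{r^2}2+12r\mu_0^2+\frac92\mu_0^3
\le\frac r3\cdot\frac{3\rho}4+\mu_0\cdot13\rho^2.
\]
By~\eqref{eq:consts}, $13\rho\le1$, which proves~\eqref{eq:tail}.

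Next, $\mathbf 1\{w+z\le1\}\ge2((1-w)_+-z)$ holds for all $w>\frac12$ and $z\ge0$.
Therefore
\[
\beta-\pi=\sum_{i\in S}\frac{\Pr[w_i>\frac12,\ w_i+Z_i\le1]}{1-p_i}\ge2D-2\beta\mu.
\]
By~\eqref{eq:consts}, $\rho+2\beta\le b/2+b^2\le0.65b$.
Combining these bounds with~\eqref{eq:tail}, we get
\begin{equation}\label{eq:bracket}
\Pr[Z\le1]+\beta-\pi\ge1+2D-0.65\,b\mu.
\end{equation}

Let $\psi=\frac23b\mu$.
Both $\psi$ and $D\le\beta/2$ are at most $0.01$.
Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
e^{\frac43D-\psi}\le1+\tfrac43D-\psi+\tfrac{16}9D^2+\psi^2
\le1+2D-0.99\psi=1+2D-0.66\,b\mu.
\]
This is at most the right-hand side of~\eqref{eq:bracket}.
Since $P_0\ge e^{-\beta}$, identity~\eqref{eq:identity} gives
\[
\Pr[W(S)\le1]\ge e^{-\beta+\frac43D-\psi}=e^{-b\,e_4(S)}\ge e^{-b\rho}=e^{-\lambda_1}=1-\alpha.\qedhere
\]
\end{proof}

\end{document}
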